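# A Direct Proof of Threshold Optimality for AoII Sampling of CTMC Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sensor that reports a finite-state continuous-time Markov chain (CTMC) to a monitor. Service times are exponential, feedback is instantaneous, and a packet in service is discarded when the source changes state. Cosandal, Akar and Ulukus showed that, under a sampling budget, the average age of incorrect information (AoII) is minimized by a policy with one threshold for each pair of source and monitor values. We give a direct proof for every positive budget. It rests on the inequality $\mathbb P[A\cap B]\le\min(\mathbb P[A],\mathbb P[B])$, applied to the events "the channel is busy" and "the AoII is at least $a$". A threshold makes these events nested, and so gives equality. No optimality equation, value function or Lagrange multiplier is used. The proof includes the existence of an optimum among all causal randomized policies, and the thresholds it produces are finite and deterministic.

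## I. Introduction

A sensor watches a finite-state CTMC and must keep a remote monitor correct while taking only a limited number of samples per unit time. The AoII, introduced in [1], measures its performance by the time since the monitor was last correct. Since an old error costs more than a new one, it is natural to spend the samples on old errors. The difficulty is that a delivery also changes the estimate, and for an asymmetric source this changes the law of all later errors.

Threshold results for AoII are usually derived by dynamic programming. Symmetric discrete-time sources are treated in [1], and asymmetric ones are treated in [2] for a related age that restarts whenever the error changes. References [3] and [4] construct multi-threshold policies for general discrete-time sources over more general channels. In continuous time, Cosandal, Akar and Ulukus [5, Lemma 1] showed that thresholds depending on both the source and the estimate are optimum; see also their journal paper [6]. The proof in [5] passes to a Lagrangian semi-Markov decision process, expands the values of waiting and transmitting over a short interval, and argues that their difference is monotone in the age. It takes as given a solution of the average-cost optimality equation on an unbounded state space, and a multiplier whose optimum policy meets the budget.

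This paper proves the same result without these ingredients. For each source and estimate pair, we hold fixed the fraction of time spent in that pair and the fraction spent transmitting there. The sampling cost and the long-run effect on the estimate are then fixed. What remains is to choose the ages at which to transmit, and the largest ages are best.

Several tools are borrowed. Optimizing over long-run frequencies goes back to Manne [7], and is used for age of information in, e.g., [8]. The order-preserving integral operator below is a standard device for cooperative differential equations [9]. The division of time into cycles between synchronizations is taken from [5], [6].

The contributions are the following. 1) We bound every policy by one inequality for the tail of its AoII distribution. 2) We show that the case of equality is the forward equation of a threshold policy. 3) We obtain existence, finite thresholds and compliance with the budget from the same argument, without mixing policies.

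## II. System Model

The source $X(t)$ is a CTMC on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with generator $Q=\{q_{ik}\}$ and $\sigma_i=-q_{ii}$. The monitor holds the last delivered value $\hat X(t)$. At any time, the sensor may sample the current value and start sending it, or preempt the packet in service. A jump of the source forces preemption. Service times are exponential with rate $\mu>0$, and $Z(t)\in\{0,1\}$ indicates that a packet is in service. The paths of $X$ and $\hat X$ are right-continuous, and

$$\mathrm{AoII}(t)=t-\sup\{v\le t: X(v)=\hat X(v)\},$$

with $\sup\emptyset=0$. The channel is initially idle, and the law of $(X(0),\hat X(0))$ is arbitrary.

A policy is any causal rule, possibly randomized, for starting and preempting transmissions. Thus, given the past, the source jumps from $i$ to $k$ at rate $q_{ik}$, and a delivery occurs at rate $\mu Z(t)$. With $K(T)$ denoting the number of samples taken in $[0,T]$, let

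$$\mathrm{MAoII}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathrm{AoII}(t)\,dt,\qquad R=\limsup_{T\to\infty}\frac{\mathbb E K(T)}{T}.$$

The *threshold policy* $\{\tau_{ij}\}$ keeps the channel busy exactly when $X(t)=i\ne j=\hat X(t)$ and $\mathrm{AoII}(t)\ge\tau_{ij}$. In particular, it preempts only when the source jumps.

**Theorem 1.** *For every budget $b>0$, there is a threshold policy with finite thresholds that satisfies $R\le b$ and minimizes $\mathrm{MAoII}$ among all policies with $R\le b$. If $Q$ is irreducible, the same thresholds work for every initial law.*

**Proof:** Let $Q$ be irreducible. Section III defines a relaxed problem. Its value is a lower bound for every policy with $R\le b$ (Lemma 1). It has a minimizer (Lemma 2) whose cost is attained within the budget by a policy with finite thresholds (Lemma 3). Appendix A extends this to reducible $Q$. ∎

**Remark 1.** For irreducible $Q$, Appendix B draws three further conclusions from the proof. A threshold policy minimizes $\mathrm{MAoII}+\lambda R$ for each $\lambda\ge0$. One threshold suffices when all off-diagonal rates are equal. Every optimum policy follows a threshold rule in a long-run sense.

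## III. Relaxed Problem

Throughout this section, $Q$ is irreducible, and the time unit is chosen so that $\mu+\sigma_i\le1$ for all $i$.

Fix a policy with $R\le b$, and observe the system at an independent time $U$ that is uniform on $[0,T]$. At that time, let

$$\begin{aligned}
p_{ij}&=\mathbb P[X=i,\ \hat X=j],\\
m_{ij}&=\mathbb P[X=i,\ \hat X=j,\ Z=1],\\
G_{ij}(a)&=\mathbb P[X=i,\ \hat X=j,\ \mathrm{AoII}\ge a],\\
M_{ij}(a)&=\mathbb P[X=i,\ \hat X=j,\ \mathrm{AoII}\ge a,\ Z=1],
\end{aligned}$$

where the last three are defined for $i\ne j$. As a shorthand, put $m_{ii}=-\sum_{k\ne i}m_{ik}$. The inequality behind the whole proof is

$$M_{ij}(a)\le\min\big(m_{ij},G_{ij}(a)\big).\tag{1}$$

We will see that it gives $G'+G\ge\Psi(G)$ as $T\to\infty$, where

$$\Psi_{ij}(y)=y_{ij}+\sum_{k\ne j}q_{ki}y_{kj}-\mu\min(m_{ij},y_{ij}),\qquad i\ne j.$$

To state this in integrated form, define

$$(\mathcal FG)_{ij}(a)=e^{-a}p_{ij}+\int_0^a e^{s-a}\,\Psi_{ij}(G(s))\,ds .$$

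The operator $\mathcal F$ is always formed with the $p$ and $m$ that accompany $G$.

A *profile* $(p,m,G)$ consists of a probability distribution $p$ on $\mathcal N^2$ and, for $i\ne j$, numbers $m_{ij}\in[0,p_{ij}]$ and nonincreasing functions $G_{ij}:[0,\infty)\to[0,p_{ij}]$, such that

$$\sum_k q_{ki}p_{kj}=\mu m_{ij}\quad\text{for all }i,j,\tag{2}$$

$$r:=\sum_{i\ne j}(\mu+\sigma_i)m_{ij}\le b,\tag{3}$$

$$G\ge\mathcal FG.\tag{4}$$

The relaxed problem is to minimize the cost $J=\sum_{i\ne j}\int_0^\infty G_{ij}(a)\,da$ over all profiles.

**Lemma 1.** *For every policy with $R\le b$, there is a profile with $J\le\mathrm{MAoII}$ and $r\le R$.*

**Proof:** By Helly's selection theorem, a uniformly bounded sequence of monotone functions has a pointwise convergent subsequence. Let $T\to\infty$ along a sequence on which $p,m,G,M$ converge, and keep the same letters for the limits. Fatou's lemma gives $J\le\mathrm{MAoII}$.

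The numbers of entries into and exits from a pair $(i,j)$ during $[0,T]$ differ by at most one. Taking expectations and dividing by $T$ gives (2) in the limit. Each delivery, and each source jump during service, ends a different transmission. These events occur at rate $(\mu+\sigma_X)Z$, so $r\le R$.

For (4), let $E_{ij}(s)$ be the event that the pair is $(i,j)$ and $\mathrm{AoII}\ge s$ at time $U+s$. It says that the monitor is wrong throughout $[U,U+s]$ and that the final pair is $(i,j)$. As $s$ grows, this event is entered from $E_{kj}$, $k\ne i,j$, at rate $q_{ki}$, and is left at rate $\sigma_i+\mu Z$. Hence

$$\mathbb P[E_{ij}(a)]=\mathbb P[E_{ij}(0)]+\int_0^a\Big(\sum_{k\ne j}q_{ki}\mathbb P[E_{kj}(s)]-\mu\,\mathbb P[E_{ij}(s),\,Z(U+s)=1]\Big)ds.$$

Observing at $U$ instead of $U+s$ changes a probability by at most $s/T$. Therefore, by bounded convergence,

$$G_{ij}(a)=p_{ij}+\int_0^a\Big(\sum_{k\ne j}q_{ki}G_{kj}(s)-\mu M_{ij}(s)\Big)ds.\tag{5}$$

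By (1), $G'+G\ge\Psi(G)$ almost everywhere. Multiplying by $e^a$ and integrating gives (4). ∎

**Lemma 2.** *Some profile has finite minimum cost $J^*$, satisfies $G=\mathcal FG$, and has $p_{ij}>0$ for all $i,j$ and $m_{ij}>0$ for all $i\ne j$.*

**Proof:** *Step 1 (existence).* Consider the policy that starts a transmission at rate $b$ whenever the channel is idle. It has $R\le b$, and it makes $(X,\hat X,Z)$ a finite irreducible CTMC, so its AoII has an exponential tail, uniformly in time. Its profile $(p^0,m^0,G^0)$ therefore has cost $J^0<\infty$, and $m^0_{ij}>0$ for all $i\ne j$.

By Helly's theorem, a minimizing sequence of profiles has a pointwise convergent subsequence. The limit $(p,m,G)$ is a profile by bounded convergence, and a minimizer by Fatou's lemma.

*Step 2 (equality).* We claim that replacing $G$ by $\mathcal FG$ turns any profile into a profile. The map $\Psi$ preserves order, because $q_{ki}\ge0$ for $k\ne i$ and $1-\sigma_i-\mu\ge0$. Also $\Psi(0)=0$, and (2) gives

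$$\Psi_{ij}(p)=p_{ij}-q_{ji}p_{jj}\le p_{ij}.\tag{6}$$

Put $\psi(s)=p_{ij}$ for $s<0$ and $\psi(s)=\Psi_{ij}(G(s))$ for $s\ge0$. Then $\psi$ is nonincreasing with values in $[0,p_{ij}]$, and so is its average $(\mathcal FG)_{ij}(a)=\int_0^\infty e^{-u}\psi(a-u)\,du$. Applying $\mathcal F$ to (4) gives $\mathcal FG\ge\mathcal F(\mathcal FG)$, which proves the claim.

Since $\mathcal FG\le G$, a minimizer has $G=\mathcal FG$ almost everywhere. After we replace $G$ by $\mathcal FG$, this holds everywhere.

*Step 3 (positivity).* Suppose that $m_{ij}=0<p_{ij}$ for some $i\ne j$. We show that a little transmission at very large ages would lower the cost. For $0<\epsilon<1$, let

$$(p^\epsilon,m^\epsilon,G^\epsilon)=(1-\epsilon)(p,m,G)+\epsilon(p^0,m^0,G^0).$$

The expression $\mathcal FG$ is linear in $(p,m,G)$ except for the convex term $-\mu\min(\cdot,\cdot)$. So this mixture is a profile, with cost at most $J^*+\epsilon J^0$. Subtract $\mathcal FG^\epsilon$ from both sides of $G^\epsilon\ge(1-\epsilon)\mathcal FG+\epsilon\mathcal FG^0$. The linear terms on the right cancel, and $m_{ij}=0$ leaves

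$$(G^\epsilon-\mathcal FG^\epsilon)_{ij}(a)\ge\mu\int_0^a e^{s-a}\Big(\min\big(\epsilon m^0_{ij},G^\epsilon_{ij}(s)\big)-\epsilon G^0_{ij}(s)\Big)ds.$$

The integral of the left side over $a$ is at most $\epsilon J^0$, since replacing $G^\epsilon$ by $\mathcal FG^\epsilon$ cannot bring the cost below $J^*$. Integrating and dividing by $\mu\epsilon$, we get

$$\int_0^\infty\min\big(m^0_{ij},\,G^\epsilon_{ij}(s)/\epsilon\big)\,ds\le(1+1/\mu)J^0.$$

But $G_{ij}(s)\ge e^{-s}p_{ij}>0$, so as $\epsilon\to0$ the integrand tends to the positive constant $m^0_{ij}$. This contradicts Fatou's lemma. Thus $p_{ij}>0$ implies $m_{ij}>0$.

Finally, (2) says that $p$ is stationary for the chain on $\mathcal N^2$ whose first coordinate moves according to $Q$, and which jumps from $(i,j)$ to $(i,i)$ at rate $\mu m_{ij}/p_{ij}$. Take this rate to be $\mu$ if $p_{ij}=0$. All of these last rates are positive, so the chain is irreducible. Hence every $p_{ij}$ is positive, and so is every $m_{ij}$ with $i\ne j$. ∎

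**Lemma 3.** *For the profile of Lemma 2, there are finite $\tau_{ij}\ge0$ with $G_{ij}(\tau_{ij})=m_{ij}$. From every initial law, this threshold policy has $\mathrm{MAoII}=J^*$ and $R=r\le b$.*

**Proof:** Since $G=\mathcal FG$, each $G_{ij}$ is continuously differentiable and starts at $p_{ij}$. It decreases to zero because it is integrable. As $0<m_{ij}\le p_{ij}$, the threshold $\tau_{ij}$ exists, and

$$\min\big(m_{ij},G_{ij}(a)\big)=G_{ij}\big(\max(a,\tau_{ij})\big).\tag{7}$$

The function $g=-G'=G-\Psi(G)$ is Lipschitz. By (6) and (7), it satisfies

$$g_{ij}(0)=q_{ji}p_{jj},\qquad g'_{ij}(a)=\sum_{k\ne j}q_{ki}g_{kj}(a)-\mu\mathbf 1\{a\ge\tau_{ij}\}\,g_{ij}(a)\quad\text{a.e.}\tag{8}$$

Now run the threshold policy. A cycle of type $j$ begins when the source and the monitor become equal at $j$. It consists of a synchronized period of mean $1/\sigma_j$ and one mismatch period. Let $f_{ij}(a)$ be the probability that this mismatch reaches age $a$ with the source then at $i$. We have $f_{ij}(0)=q_{ji}/\sigma_j$, and the forward equation for $f$ is the linear differential equation in (8). By uniqueness,

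$$f_{ij}=g_{ij}/\nu_j,\qquad \nu_j:=\sigma_jp_{jj}>0.$$

In such a cycle, the mean time spent sending the value $i$ is $\int_{\tau_{ij}}^\infty f_{ij}=m_{ij}/\nu_j$. These transmissions end at rate $\mu+\sigma_i$, and all of them end within the cycle. Also, $\int_0^\infty g_{ij}=p_{ij}$ and $\int_0^\infty a\,g_{ij}(a)\,da=\int_0^\infty G_{ij}$. So the mean duration $D_j$, AoII area $A_j$ and sample count $C_j$ of the cycle satisfy

$$\nu_jD_j=\sum_i p_{ij},\qquad \nu_jA_j=\sum_{i\ne j}\int_0^\infty G_{ij},\qquad \nu_jC_j=\sum_{i\ne j}(\mu+\sigma_i)m_{ij}.$$

The next cycle has type $i\ne j$ with probability $\mu m_{ij}/\nu_j>0$. Summing (2) over $i$ gives $\sum_{i\ne j}m_{ij}=\sum_{i\ne j}m_{ji}$. Hence the types form an irreducible chain with invariant measure $\nu$.

For such a finite chain, the Markov renewal-reward theorem [10, Ch. 7] says that the long-run reward per unit time is the $\nu$-weighted mean reward per cycle divided by the $\nu$-weighted mean duration. The time before the first cycle has an exponential tail and does not affect the limit. Since $\sum_j\nu_jD_j=1$, we obtain

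$$\mathrm{MAoII}=\sum_j\nu_jA_j=J^*,\qquad R=\sum_j\nu_jC_j=r.\qquad ∎$$

## IV. Conclusions

We gave a proof of the threshold theorem of [5], for finite CTMC sources, exponential service and any positive budget, that works directly with the distribution of the AoII. Every policy obeys (1), an optimum makes it an equality, and equality is the forward equation of a threshold policy. The proof also identifies the thresholds as quantiles: $\tau_{ij}$ cuts off a tail whose mass equals the transmission time allotted to the pair $(i,j)$.

## Appendix A: Reducible Sources

Fix the initial law, and let $\pi$ be the limiting law of $X(t)$. Add the linear constraint $\sum_jp_{ij}=\pi_i$ to the definition of a profile. Lemma 1 is unchanged. The policy of Step 1 still has $J^0<\infty$, because synchronization is reachable from every state. It has $m^0_{ij}>0$ whenever $i\ne j$ lie in one closed communicating class $\mathcal C$ with $\pi(\mathcal C)>0$. Steps 1 and 2 again give a minimizer with $G=\mathcal FG$.

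For transient $k$, we have $\pi_k=0$, so $p_{kj}$ and $G_{kj}$ vanish. Let $\mathcal C$ be a closed communicating class and $j\notin\mathcal C$. Summing (2) over $i\in\mathcal C$ gives $m_{ij}=0$ for all $i\in\mathcal C$. Summing $G'=\Psi(G)-G$ in the same way shows that $\sum_{i\in\mathcal C}G_{ij}$ is constant. It is integrable, hence zero, so $p_{ij}=0$ for $i\in\mathcal C$. Thus $p$ is carried by the blocks $\mathcal C\times\mathcal C$, which have masses $\pi(\mathcal C)$.

Apply Step 3 and the proof of Lemma 3 within each block of positive mass. This gives finite thresholds for the block. Starting there, the average AoII and the sampling rate equal the block's contributions to $J^*$ and $r$, divided by $\pi(\mathcal C)$. For a one-state class, both are zero and no threshold is needed.

Set all other thresholds to zero. After a time with an exponential tail, the system has entered one of the blocks, and this block is $\mathcal C\times\mathcal C$ with probability $\pi(\mathcal C)$. Averaging over the blocks gives $\mathrm{MAoII}=J^*$ and $R=r\le b$.

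## Appendix B: Proof of Remark 1

*Priced samples.* Drop the constraint $r\le b$ and minimize $J+\lambda r$ over profiles. Replacing $G$ by $\mathcal FG$ leaves $r$ unchanged. The proofs therefore apply with $J^0+\lambda r^0$ in place of $J^0$, and with any positive sampling rate in Step 1.

*Symmetric sources.* The set of profiles is convex. If all off-diagonal rates are equal, it is also invariant under permutations of $\mathcal N$. Average a minimizer over these permutations before Step 2. Then $m_{ij}$ and $G_{ij}$ are the same for all $i\ne j$, and Lemma 3 allows a common threshold.

*Every optimum policy.* Take any limit $(p,m,G,M)$ of an optimum policy, as in Lemma 1. It gives a minimizing profile, and $G$ is continuous by (5). Steps 2 and 3 give $G=\mathcal FG$ and positivity, so Lemma 3 provides thresholds $\tau_{ij}$.

Comparing $G=\mathcal FG$ with (5) shows that (1) is an equality almost everywhere. It is then an equality everywhere, because $M_{ij}$ is monotone, the right side is continuous, and both sides equal $m_{ij}$ at zero. In particular,

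$$m_{ij}-M_{ij}(\tau_{ij})=0,\qquad G_{ij}(\tau_{ij})-M_{ij}(\tau_{ij})=0.$$

Along the chosen horizons, these are the limiting fractions of time in which the pair is $(i,j)$, $i\neq j$, and the policy transmits below the threshold or idles above it.
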